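# Two-Layer Networks with Binary Weights Shatter One Sample per Weight

Claude

*Autonomous unpublished manuscript*

***Abstract*—The capacity of two-layer threshold networks with $N$ inputs, $2L$ hidden units, weights $\pm1$, and integer thresholds is determined to first order. Let $W$ be the number of weights, and let $N,L\to\infty$. We show that, with high probability, these networks implement *every* dichotomy of $(1-o(1))W$ samples. When $L$ is at most polynomial in $N$, the samples may be *arbitrary* points of $[-1,1]^N$ perturbed by noise of any fixed size. For samples with independent, identically distributed symmetric coordinates, the result holds whenever $\ln L=o(N)$, and this range cannot be enlarged. Counting gives a matching upper bound. The capacity and the VC dimension are therefore both $(1+o(1))W$.**

***Index Terms*—Binary weights, capacity, shattering, smoothed analysis, VC dimension.**

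## I. Introduction

A network with $W$ binary weights cannot be expected to store many more than $W$ labels. The question is how close a given architecture comes to this limit. For real weights, the study of capacity goes back to Cover [4] and Baum [3]. For two-layer networks with binary weights, Ji and Psaltis [12] obtained $\Omega(W/\ln W)\le C\le O(W)$. Their lower bound concerns a random dichotomy and requires $L=o(N^{1/8})$. It also requires independent input coordinates with a symmetric, compactly supported density that vanishes near zero. They left open both the logarithmic gap and the existence of a sharp transition. Earlier, they had bounded the VC dimension below by $\Omega(W/\ln L)$ [11].

For one binary neuron, Krauth and Mézard [14] predicted a capacity of about $0.833N$, and Kim and Roche [13] proved a linear lower bound. The predicted value was established in [5], [10] under numerical conditions, whose verification is reported in [19]. Replica predictions exist for binary networks with a tree architecture [1], [2]. For such small architectures, experiments indicate that implementing all dichotomies is substantially harder than implementing most of them [16]. The closest rigorous result we know with the optimal constant is due to Harel *et al.* [9]. They fit any $M$ labeled Boolean points with $(1+o(1))M+O(N^2\log M)$ weights in $\{0,1\}$, using 14 layers.

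In this paper, we show that one hidden layer suffices for $C=(1+o(1))W$. The lower bound is also stronger than that of [12] in three other respects.

1. It holds for all dichotomies simultaneously, so the labels may be chosen after the samples are seen.
2. For polynomial widths, it holds for any bounded data set after a small random perturbation. The data may be clustered, correlated, or of unequal norms.
3. For symmetric product inputs, including Boolean inputs, Gaussian inputs, and those of [12], it holds in the optimal range $\ln L=o(N)$.

Section II gives the definitions, and Table I lists the main notation. Section III derives the lower bound, and Section IV the upper bound. The lemmas are proved in the Appendixes.

## II. Definition of the Capacity

Put $K=2L$. An $N-2L-1$ network computes

$$x\mapsto\operatorname{sgn}\Big(\sum_{k=1}^K v_k\operatorname{sgn}(w_k\cdot x-\theta_k)\Big),\qquad v_k\in\{\pm1\},\quad w_k\in\{\pm1\}^N,\quad\theta_k\in\mathbb Z,$$

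where $\operatorname{sgn}(0)=-1$. It has $W=K(N+1)$ weights.

Fix a symmetric subgaussian random variable $\xi$ with variance $\sigma^2$ and $\Pr(\xi=0)=0$. The samples are

$$x_i=\bar x_i+\xi_i,\qquad 1\le i\le M,$$

where the centers $\bar x_i$ are fixed and all coordinates of all the $\xi_i$ are independent copies of $\xi$. We let $N,L\to\infty$ in one of two cases.

*Case A:* The centers are arbitrary points of $[-1,1]^N$, and $L\le N^{O(1)}$.

*Case B:* The centers are zero, and $\ln L=o(N)$.

Our estimates are uniform in the centers. Case A therefore covers every distribution on $[-1,1]^N$ convolved with the noise.

*Definition 1:* As in [12], the *capacity* $C$ is the largest $M$ for which a uniformly random dichotomy $y\in\{\pm1\}^M$ can be implemented, with failure probability polynomially small in $N$ and $L$. The samples are *shattered* if all $2^M$ dichotomies can be implemented. The *VC dimension* is the largest size of a shattered set.

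**TABLE I. List of Notations**

| Notation | Meaning |
|---|---|
| $K$, $W$, $M$ | numbers of hidden units, weights, and samples |
| $n$ | $N\ln2$ |
| $I(\cdot)$ | indicator function |
| $\lvert u\rvert$ | Euclidean norm of a vector $u$ |
| $\operatorname{avg}_i$ | $M^{-1}\sum_{i=1}^M$ |
| $a\ll b$ | $a/b\to0$ |
| overwhelming probability | probability $1-W^{-\omega(1)}$ |
| $c$ | a positive constant that may change between occurrences |

## III. Evaluation of the Lower Bound

### A. Construction of the Network

A unit *fires* on $x$ if $w\cdot x>\theta$. If $\sum_kv_k=0$, the network implements $y$ whenever all the *margins*

$$m_i=y_i\sum_kv_kI(w_k\cdot x_i>\theta_k)$$

are positive. We draw the units one at a time, from distributions biased so that the margins drift upward. Intuitively, forcing a symmetric random walk to end on a prescribed side costs $\ln2$ nats, and one weight vector can supply $n$ nats. We must waste almost none of this supply.

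Fix $0<\varepsilon<1/20$. In Lemmas 1–5 we assume

$$KN/2\le M\le(1-8\varepsilon)KN.$$

Choose $\delta\in(0,1/2)$ with binary entropy $H_2(\delta)\le\varepsilon/2$. Choose $0<a_0<b_0$ with $\Pr(|\xi|\notin[a_0,b_0])\le\delta/4$. A noise coordinate is *good* if its magnitude lies in $[a_0,b_0]$.

We use a real parameter $t$ and an integer parameter $d$ satisfying

$$\frac{\ln W}{\ln(N/\ln K)}\ll d\ll t^2\ll\ln K.\tag{1}$$

The left side is at least 1. It is $o(\ln K)$, as one sees by treating $\ln K\le\sqrt N$ and $\ln K>\sqrt N$ separately, so such parameters exist. In Case A the left side is bounded, and $t$ may grow arbitrarily slowly. Set $h=t/\sqrt N$ and $\theta_0=\lceil t\sqrt N\rceil$. Then

$$h\to0,\qquad e^{O(t^2)}=K^{o(1)},\qquad (O(h))^d=W^{-\omega(1)}.\tag{2}$$

An integer $\theta$ is *admissible* if $0\le h(\theta-\theta_0)\le R$, where $R$ is a constant to be chosen in Appendix IV.

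The first lemma provides the unbiased distribution from which we start.

**Lemma 1:** For a suitable choice in (1), there is a nonrandom distribution $\mu_0$ of pairs $(v,w)$ whose atoms are at most $e^{-n+o(N)}$, and under which $v$ is a fair sign independent of $w$. There are also numbers $h_i=\Theta(h)$ and $e^{-O(t^2)}\le p_i=o(1)$, determined by the centers and the noise magnitudes. For admissible $\theta$, put

$$Z_i=h_i(w\cdot x_i-\theta),\qquad p_i(\theta)=p_ie^{-h_i(\theta-\theta_0)},\qquad\phi_i=\frac{v\,I(Z_i>0)}{\sqrt{p_i(\theta)}}.$$

With overwhelming probability, the following hold uniformly in $i$ and $\theta$.

(a) $|x_i|^2=O(N)$, and all but at most $\delta N/2$ coordinates of $\xi_i$ are good.

(b) Under $\mu_0$, the distribution function of $h_i(w\cdot x_i-\theta_0)$ is within $e^{-t^3}$ of that of a probability measure $p_ie^{-z}\rho_i(dz)$. Here $\rho_i$ gives mass $O(1)$ to every unit interval and converges vaguely to Lebesgue measure.

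(c) For all $\alpha\in[0,\infty)^M$,

$$\Big\|\sum_i\alpha_i\phi_i^2\Big\|_{L^2(\mu_0)}\le(1+o(1))\|\alpha\|_1+o(1)M^{1/4}\|\alpha\|_{4/3}.$$

(d) In Case A, $\int(w\cdot x_i)^4d\mu_0=O(N^2)$, and $w\cdot x_i$ lies in any given interval of length $\ell$ with $\mu_0$-probability $O(\ell/\sqrt N+N^{-1/3})$.

The proof is in Appendix I.

### B. Biasing a Unit Toward a Single Sample

We want to change the mean of $\phi_j$ while leaving the other samples almost unaffected. We first replace $\phi_j$ by a smooth function.

Let $\chi_*(z)=e^{-z/2}I(z>0)$. A *profile* is a real Schwartz function $\chi(z)=\int\hat\chi(\zeta)e^{\mathrm i\zeta z}d\zeta$ such that $\hat\chi$ has compact support and $\int\chi\chi_*=1$. Put

$$\Delta=\|\chi-\chi_*\|_2,\qquad f(z)=e^{z/2-z^2/t^2}\chi(z),\qquad f_i=\frac{vf(Z_i)}{\sqrt{p_i(\theta)}}.$$

Since $\|\chi_*\|_2=1$, there are profiles with $\Delta$ arbitrarily small. Since the Fourier transform of $\chi_*$ has no zeros, there are also profiles with $\hat\chi$ supported in $B\le|\zeta|\le2B$, for any $B>0$.

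For a fixed profile, $f$ has total variation $e^{O(t^2)}$. Lemma 1(b) therefore gives

$$\int\phi_i^2d\mu_0=1+o(1),\qquad\int\phi_if_i\,d\mu_0=1+o(1),\qquad\int(f_i-\phi_i)^2d\mu_0=\Delta^2+o(1).\tag{3}$$

Let $\mathbf E_j$ average over the signs of the coordinates of $\xi_j$, with the magnitudes fixed. With $r_0=(t^2/d)^{1/4}\to\infty$, define

$$e_j(w)=\mathbf E_j\big[f_j^2\,\big(r_0^{-1/2}+2I(|Z_j|>r_0)\big)\big].$$

**Lemma 2:** Fix a profile, an admissible $\theta$, and magnitudes for which all but at most $\delta N/2$ coordinates of $\xi_j$ are good. Let $\nu$ be a fixed measure on pairs $(v,w)$, with mass at most 2 and atoms at most $e^{-3\varepsilon n/4}$. There is a function $\psi(v,w)$, determined by $\nu$ and $x_j$, that vanishes off the support of $\nu$, satisfies $|\psi|\le e^{O(t^2)}$, and has the following properties.

(a) For every fixed function $\tau$ with $|\tau|\le1$, we have $\mathbf E_j(\int\psi\tau\,d\nu)^2\le W^{-\omega(1)}$.

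(b) $\mathbf E_j\int(\psi-f_j)^2d\nu\le\int e_j\,d\nu+o(1)$.

(c) There is a constant $B$, independent of $R$, such that if $\hat\chi$ is supported in $B\le|\zeta|\le2B$, then $\int(\psi-f_j)^2d\nu=o(1)$ for all values of the signs.

The proof is in Appendix II. The lemma assumes nothing about the shape of $\nu$, so it can be applied repeatedly until the entropy of the unit is nearly exhausted.

### C. Biasing a Unit Toward All Samples

A probability distribution $\mu$ is *neutral* at $\theta$ if

$$\int v\,d\mu=O(W^{-15}),\qquad\int(\operatorname{avg}_i\phi_i^2)^2d\mu\le2,$$

and, for every $i$ and every integer $z$,

$$\mu(\lceil w\cdot x_i\rceil=z)=(1+o(1))\,\mu_0(\lceil w\cdot x_i\rceil=z)+O(W^{-15}).$$

In particular, $\int\phi_i^2d\mu=1+o(1)$. We say that $\mu$ *follows* $u\in\mathbb R^M$ with *gains* $\lambda_i\in[0,2]$ if

$$\int\phi_i\,d\mu=\lambda_iu_i+O(W^{-15})\qquad\text{for all }i.$$

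**Lemma 3:** There is a constant $c_0>0$ such that, for any fixed $R,\gamma>0$, the following hold with overwhelming probability, simultaneously for all admissible $\theta$ and all the vectors $u$ described.

(a) If $\|u\|_\infty\le R/\sqrt K$ and $|u|^2\le2(1-2\varepsilon)n$, then some neutral $\mu$ follows $u$ with $\sum_i(1-\lambda_i)^2u_i^2\le\gamma^2n$.

(b) Suppose $u_i=\pm G/\sqrt K$ on a nonempty set $T$ and $u_i=0$ elsewhere, where $G$ is a positive integer and

$$G\le\min\{K^{1/4},\,c_0(M/|T|)^{1/4}\}.$$

Then some neutral $\mu$ follows $u$ with $\lambda_i\ge1/2$ for at least three quarters of $T$.

The proof, in Appendix III, builds $\mu$ as a Riesz-type product $\mu_0\prod_j(1+u_j\psi_j)$. Part (a) gives the sharp constant. Part (b) gives a much stronger drift on any small set of samples.

### D. Correct Classification of All Samples

**Lemma 4:** For suitable $R$ and $\gamma$, suppose the samples satisfy the conclusions of Lemmas 1 and 3. For every dichotomy, there is a random sequence of between $K/2$ and $(1-2\varepsilon)K$ units with the following properties. Given its predecessors, each unit has a fixed admissible threshold and a neutral distribution. With probability at least $1/2$, all but at most $2^{-\lfloor K^{1/40}\rfloor}M$ samples have margin at least $K^{1/3}$.

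The proof is in Appendix IV. Steering margins by the success probability of a random walk is the idea of Freund's boosting by majority [8], and the entropy-optimal drift is that of Föllmer [7]. Varying the step sizes so that all steps carry equal information has a counterpart in sparse regression codes [21].

Lemma 4 leaves no exceptional samples unless $K$ is at most polylogarithmic in $N$. In that range we reserve a few coordinates for corrections, a device used for one neuron in [13].

**Lemma 5:** Let $K<(\ln N)^{50}$ and $N_0=\lfloor N/K^6\rfloor$. Let $X$ be the $M\times N_0$ matrix formed by the last $N_0$ coordinates of the samples. With overwhelming probability, every $u\in\mathbb R^M$ with $|u|\le N/K^7$ admits a vector $w'\in\{\pm1\}^{N_0}$ with $\|Xw'-u\|_\infty\le\sqrt N/K^2$.

The proof is in Appendix V. We can now prove the main result.

**Theorem 1:** Fix $\varepsilon'>0$, and let $N,L\to\infty$ in Case A or Case B. If $M\le(1-\varepsilon')W$, then with overwhelming probability the $N-2L-1$ networks with binary weights and integer thresholds in $[0,N]$ implement all $2^M$ dichotomies of the samples.

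*Proof:* Take $\varepsilon<\varepsilon'/10$. By adding samples, we may assume $M=\lfloor(1-9\varepsilon)KN\rfloor$. Fix samples satisfying the conclusions of the lemmas, and then fix any dichotomy.

The units of Lemma 4 satisfy $|\sum_kv_k|\le K^{2/3}$ with probability $1-o(1)$, by neutrality and Azuma's inequality. Since $|x_i|^2=O(N)$ and $M=e^{o(N)}$, Hoeffding's inequality shows that some $w^\circ\in\{\pm1\}^N$ has $w^\circ\cdot x_i\le N$ for all $i$. Give the unused units the weights $w^\circ$ and threshold $N$, so that they never fire. There are at least $2\varepsilon K$ of them and $K$ is even, so their output weights can be chosen to make the total $\sum_kv_k$ zero. It remains to make all margins positive.

If $K\ge(\ln N)^{50}$, then $2^{-\lfloor K^{1/40}\rfloor}M<1$, and Lemma 4 suffices.

Otherwise, we are in Case A. Apply Lemmas 1–4 to the vectors $x_i'$ formed by the first $N-N_0$ coordinates. Write $z_{ik}=w_k\cdot x_i'-\theta_k$, and call unit $k$ *close* to sample $i$ if $|z_{ik}|\le\sqrt N/K^2$. By neutrality and Lemma 1(d), this event has conditional probability $O(K^{-2})$. A given sample therefore has $K^{1/4}$ or more close units with probability at most $(O(1/K))^{K^{1/4}}$. Also,

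$$\mathbf E\sum_{i,k}z_{ik}^4=O(KMt^4N^2)=o(K^3N^3).$$

Let $T$ consist of the samples with margin below $K^{1/3}$ or with at least $K^{1/4}$ close units. By Markov's inequality, some outcome satisfies

$$|T|\le NK^{-40},\qquad\sum_{i,k}z_{ik}^4\le K^3N^3,\qquad\Big|\sum_kv_k\Big|\le K^{2/3}.$$

For each $k$, set $u_i=y_iv_k(|z_{ik}|+2\sqrt N/K^2)$ on $T$, and $u_i=0$ elsewhere. The Cauchy–Schwarz inequality gives $|u|=O(NK^{-9})$. Complete $w_k$ by the vector $w'$ of Lemma 5.

For $i\notin T$, only close units can change their response, so the margin remains at least $K^{1/3}-K^{1/4}$. For $i\in T$, unit $k$ now fires exactly when $v_k=y_i$. Both signs occur among the $v_k$, so this margin is positive too. Q.E.D.

## IV. Evaluation of an Upper Bound

The upper bound is the counting argument of [12]. Taking the symmetry between hidden units into account also shows that the width condition in Case B is necessary.

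**Theorem 2:** Fix $\varepsilon,\alpha\in(0,1)$, and let $N\to\infty$.

(a) On any $M\ge(1+\varepsilon)W$ points, at most a fraction $2^{-\varepsilon W/2}$ of the dichotomies can be implemented.

(b) If $L\ge2^{\alpha N}$, then $C\le(1-\alpha+o(1))W$ for samples of the form given in Section II.

*Proof:* Suppose that a signed hidden unit has at most $U$ possible response patterns on the points. The output depends only on the multiset of $K$ patterns. The number of implemented dichotomies is therefore at most

$$\binom{U+K-1}{K}\le\big(e(1+U/K)\big)^K.\tag{4}$$

For (a), restrict to $M=\lceil(1+\varepsilon)W\rceil$ points and take $U=2^{N+1}(M+1)$. Then (4) is at most $2^{K(N+O(\ln N))}=2^{(1+o(1))W}$.

For (b), with probability tending to one, all but $o(M)$ samples have $\|x_i\|_1=O(N)$. On these samples, integer thresholds give $U=O(N2^N)$. Then (4) is at most $2^{(1-\alpha+o(1))W}$. Q.E.D.

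**Corollary 1:** In Cases A and B, $C=(1+o(1))W$. If $L\to\infty$ and $\ln L=o(N)$, the VC dimension is $(1+o(1))W$, both on $\mathbb R^N$ and on $\{\pm1\}^N$.

This follows from Theorems 1 and 2(a), with $\xi=\pm1$ for the statement about the VC dimension.

## V. Conclusion

Two-layer networks with binary weights have a sharp transition at one sample per weight. Slightly below it, every dichotomy can be implemented. Slightly above it, almost none can. To first order, the location of the transition does not depend on the labels or on the noise law, and at polynomial widths it does not depend on the unperturbed data.

The proof establishes existence and does not give an efficient training algorithm. It also leaves open the size of the second-order term and the case of arbitrary centers at superpolynomial widths.

## Appendix I. Proof of Lemma 1

Symbols introduced in an appendix are local to it. The concentration inequalities we use can be found in [22]. Part (a) follows from those of Bernstein and Hoeffding, since $\ln W=o(N)$.

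*Part I. Case A:* We choose $\mu_0$ so as to suppress the dominant directions of the centers.

Let $r=\lfloor\ln\ln N\rfloor$ and $\Sigma=(MN)^{-1}\sum_i\bar x_i\bar x_i^T$. Since $\operatorname{tr}\Sigma\le1$, at most $r$ members $e$ of an orthonormal eigenbasis have eigenvalue at least $1/r$. For each of them, the eigenvalue equation gives $\|e\|_\infty\le r/\sqrt N$.

Sort the coordinates into $N^{o(1)}$ classes, on each of which every such $\sqrt Ne$ varies by at most $1/r$. Cut the classes into groups of size $2r$, leaving $N^{o(1)}$ coordinates over. Under $\mu_0$, let $w$ be uniform subject to having sum zero on every group. The atoms then have size $e^{-n+o(N)}$.

Let $\Pi$ be the orthogonal projection that subtracts the group means. The covariance matrix of $w$ is within $O(1/r)$ of $\Pi$ in operator norm. Each of the above eigenvectors has $|\Pi e|^2\le r^{-2}+o(1)$, so $\|\Pi\Sigma\Pi\|_{\rm op}=o(1)$. With $q_{ij}=\Pi\bar x_i\cdot\Pi\bar x_j/N$, it follows that

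$$M^{-2}\sum_{i,j}q_{ij}^2=\operatorname{tr}\big((\Pi\Sigma\Pi)^2\big)=o(1).\tag{5}$$

By the Hanson–Wright and subgaussian tail inequalities, with overwhelming probability all sample entries are $O(\ln N)$ and

$$\operatorname{Cov}_{\mu_0}(w\cdot x_i,w\cdot x_j)/N=q_{ij}+\sigma^2I(i=j)+o(1)$$

for all $i,j$. Each $w\cdot x_i$ is a sum of independent centered terms of size $O(r\ln N)$. Expanding the fourth moment and applying the Berry–Esseen theorem gives (d).

By the bivariate central limit theorem, the joint distribution function of $(w\cdot x_i,w\cdot x_j)/\sqrt N$ is uniformly within $o(1)$ of the Gaussian one with covariances $q_{ij}+\sigma^2I(i=j)$. Let $\epsilon_N\to0$ bound this error, the quantity (5), and $1/M$. Choose $t$ in (1) so that $e^{t^4}\epsilon_N\to0$. With $\sigma_i^2=q_{ii}+\sigma^2$, part (b) holds for

$$h_i=\frac{\theta_0}{\sigma_i^2N},\qquad p_i=\frac{e^{-\theta_0^2/(2\sigma_i^2N)}}{\sqrt{2\pi N}\,\sigma_ih_i},\qquad\rho_i(dz)=e^{-z^2/(2h_i^2\sigma_i^2N)}dz.$$

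For two jointly Gaussian variables, the covariance of their threshold indicators is bounded in absolute value by the absolute correlation. Hence

$$|\operatorname{Cov}(\phi_i^2,\phi_j^2)|\le e^{O(t^2)}\big(\epsilon_N+|q_{ij}|+I(i=j)\big).$$

The fourth powers of these covariances sum to $o(M^2)$. Hölder's inequality gives $\operatorname{Var}(\sum_i\alpha_i\phi_i^2)\le o(M^{1/2})\|\alpha\|_{4/3}^2$. Since $\int\phi_i^2d\mu_0=1+o(1)$, this proves (c).

*Part II. Case B, Property (b):* Let $\mu_0$ be uniform. Call a vector $x$ *regular* if it satisfies (a) and

$$|x|^2=(\sigma^2+o(1))N,\qquad\sum_lx(l)^2I(|x(l)|>h^{-1/2})=o(N).$$

For sufficiently slow rates, Bernstein's inequality makes all samples regular with overwhelming probability. Regularity depends only on the magnitudes.

For regular $x$, the equation $\sum_lx(l)\tanh(h_xx(l))=\theta_0$ has a solution $h_x=(1+o(1))h/\sigma^2$. Put $Z=h_x(w\cdot x-\theta_0)$ and $t_x=\sigma h_x\sqrt N=\Theta(t)$. Let $Q$ be the product distribution proportional to $e^Z\mu_0$. Under $Q$, the variable $Z/t_x$ is centered, and it is asymptotically standard normal by Lindeberg's theorem.

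For bounded $\zeta$, the coordinate factors satisfy

$$|\mathbf E_Qe^{\mathrm i\zeta h_xw(l)x(l)}|^2=1-\frac{\sin^2(\zeta h_xx(l))}{\cosh^2(h_xx(l))},\qquad|\mathbf E_Q\,w(l)e^{\mathrm i\zeta h_xw(l)x(l)}|=O(h|x(l)|).$$

The first expression is at most $e^{-ch^2\zeta^2}$ on good coordinates. Thus, with $w_S=\prod_{l\in S}w(l)$,

$$|\mathbf E_Q\,w_Se^{\mathrm i\zeta Z}|\le e^{-ct^2\zeta^2}\prod_{l\in S}O(h|x(l)|).\tag{6}$$

Let $\rho$ be $\sqrt{2\pi}\,t_x$ times the law of $Z$ under $Q$, and let $p=\int e^Zd\mu_0/(\sqrt{2\pi}\,t_x)$. The law of $Z$ under $\mu_0$ is exactly $pe^{-z}\rho(dz)$. Jensen's inequality gives $p\ge e^{-O(t^2)}$.

Suppose $F$ is continuous and integrable, with compactly supported Fourier transform. Fourier inversion, (6) with $S=\emptyset$, and dominated convergence show that $\int F(z-z_0)\rho(dz)$ is bounded uniformly in $z_0$, and that it tends to $\int F$ for bounded $z_0$. Taking the Fejér kernel for $F$ bounds $\rho$ on unit intervals. Every vague limit of $\rho$ agrees with Lebesgue measure on band-limited Schwartz functions, and therefore equals it. This proves (b). Finally, $(1+o(1))p=\mu_0(Z>0)=O(t^{-2})$ by Chebyshev's inequality.

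*Part III. Case B, Property (c):* Fix an admissible $\theta$, and put $z_0=h_x(\theta-\theta_0)$. Let $g_x=I(Z>z_0)/(pe^{-z_0})$ for regular $x$, and $g_x=1$ otherwise. For a function $\Phi(w)\ge0$ with $\|\Phi\|_{L^2(\mu_0)}\le1$, put

$$Y(x)=\int\Phi\,(g_x-1)\,d\mu_0.$$

We claim that $\mathbf E_xY^4=o(1)$, uniformly in $\Phi$.

Fix $\eta>0$. Choose $F$ as in Part II with $F(z)\ge e^{-z}I(z>0)$ and $\int F\le1+\eta$. A suitable multiple of the convolution of $e^{-z}I(z>-\eta')$ with a narrow Fejér kernel will do, for small $\eta'$. For regular $x$, the function $g_x^+=e^ZF(Z-z_0)/p$ majorizes $g_x$. Its Walsh coefficients are

$$\int g_x^+w_S\,d\mu_0=\sqrt{2\pi}\,t_x\,\mathbf E_Q[F(Z-z_0)w_S].$$

For $S=\emptyset$, this is at most $1+\eta+o(1)$. For $S\ne\emptyset$, it is the product of the signs of $x$ on $S$ and a function of the magnitudes. By (6), that function is $O(1)\prod_{l\in S}O(h|x(l)|)$.

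Bonami's inequality [17] states that $\|\sum_Sa_Ss_S\|_4^2\le\sum_S3^{|S|}a_S^2$ for independent fair signs $s$. Apply it with the magnitudes fixed, and then apply Minkowski's inequality over the magnitudes. The contribution of the nonempty sets to $\int\Phi g_x^+d\mu_0$ has squared $L^4$ norm at most

$$O(1)\sum_{S\ne\emptyset}\hat\Phi(S)^2\big(O(h^2)\big)^{|S|}=O(h^2).$$

Hence $\|Y_+\|_4\le\eta+o(1)$. Moreover, $Y\ge-1$, and $\mathbf EY=o(1)$ by sign symmetry. Thus $\mathbf EY_-^4\le\mathbf EY_-\le\eta+o(1)$. Since $\eta$ is arbitrary, the claim follows.

Now $g_x\le K^{o(1)}$. By Hoeffding's inequality, with overwhelming probability $\operatorname{avg}_i\prod_{l=1}^4(g_{x_i}(w^l)-1)$ is within $K^{-1/4}$ of its mean for all $16^N$ quadruples $(w^1,\dots,w^4)$ and all admissible $\theta$. Integrating against $\prod_l\Phi(w^l)$ gives $\operatorname{avg}_iY(x_i)^4=o(1)$ for all $\Phi$ at once. By Hölder's inequality,

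$$\int\Phi\sum_i\alpha_ig_{x_i}\,d\mu_0\le\|\alpha\|_1+o(1)M^{1/4}\|\alpha\|_{4/3}.$$

Since $g_{x_i}=\phi_i^2$, taking the supremum over $\Phi$ proves (c). Q.E.D.

## Appendix II. Proof of Lemma 2

*Part I. Definition of $\psi$:* Let $J$ be a set of $\lceil\delta N\rceil$ coordinates. A *cube over $J$* is a set of $2^{|J|}$ pairs $(v,w)$ with a common $v$ and with distinct restrictions of $w$ to $J$. By Sauer's lemma [18], every set of more than $2\cdot2^{H_2(\delta)N}$ pairs contains a cube over some $J$.

As long as the support of the measure contains a cube $\mathcal C$, subtract the largest possible multiple of the uniform distribution $U_{\mathcal C}$. The support shrinks each time. Making all choices by a fixed rule, we obtain

$$\nu=\sum_{\mathcal C}\alpha_{\mathcal C}U_{\mathcal C}+\nu',$$

where $\nu'$ has mass at most $2e^{-\varepsilon n/4}$.

For each cube, choose $2d$ disjoint blocks of good coordinates in its set $J$, each of size $\lfloor\delta N/(4d)\rfloor$. Let $s$ be the sign vector of $\xi_j$, and let $E_l$ average over the signs in block $l$. Define

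$$\mathcal H_{\mathcal C}=\sum_{\substack{D\subseteq\{1,\dots,2d\}\\|D|\ge d}}\ \prod_{l\in D}(1-E_l)\prod_{l\notin D}E_l.$$

This is the orthogonal projection onto the monomials $s_S$ for which $S$ meets at least $d$ blocks. Both $\mathcal H_{\mathcal C}$ and $1-\mathcal H_{\mathcal C}$ have norm at most $9^d$ on bounded functions.

Define $\psi$ by

$$\psi\,\nu=\sum_{\mathcal C}\alpha_{\mathcal C}(\mathcal H_{\mathcal C}f_j)\,U_{\mathcal C}.$$

Then $|\psi|\le e^{O(t^2)}$. By Jensen's inequality,

$$\int(\psi-f_j)^2d\nu\le\sum_{\mathcal C}\alpha_{\mathcal C}\int\big((1-\mathcal H_{\mathcal C})f_j\big)^2dU_{\mathcal C}+o(1).\tag{7}$$

*Part II. The Three Estimates:* Completing the square in the definition of $f$ shows that $f(z)=\int e^{\mathrm i\zeta z}\mathfrak m(d\zeta)$ for a complex measure $\mathfrak m$ satisfying

$$|\mathfrak m|\le e^{t^2/16}\,|\hat\chi|*\mathcal N(0,2/t^2).\tag{8}$$

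(a) For fixed $\zeta$, expand

$$e^{\mathrm i\zeta Z_j}=e^{\mathrm i\zeta h_j(w\cdot\bar x_j-\theta)}\sum_Sc_Sw_Ss_S,\qquad c_S=\prod_{l\in S}\mathrm i\sin(\zeta h_j|\xi_j(l)|)\prod_{l\notin S}\cos(\zeta h_j|\xi_j(l)|).$$

The first factor has modulus one and does not involve $s$, so we absorb it, together with $v$, into $\tau$.

Write $S=S_1\cup S_2$, where $S_1$ is the part of $S$ inside the blocks. If $S$ meets at least $d$ blocks, then $|c_S|\le(b_0h_j|\zeta|)^d|c'_{S_2}|$. Here $c'_{S_2}$ is the product of the factors outside the blocks, so $\sum_{S_2}|c'_{S_2}|^2=1$. Under $U_{\mathcal C}$, the functions $w_{S_1}$ are orthonormal. For each $S_2$, Bessel's inequality gives $\sum_{S_1}|\int\tau w_{S_2}w_{S_1}dU_{\mathcal C}|^2\le1$. Therefore

$$\mathbf E_j\Big|\int\tau\,\mathcal H_{\mathcal C}e^{\mathrm i\zeta Z_j}\,dU_{\mathcal C}\Big|^2\le(b_0h_j|\zeta|)^{2d}.$$

Since $d\le t^2$, (8) gives $\int|\zeta|^d\,d|\mathfrak m|\le e^{O(t^2)}$. Minkowski's inequality and (2) now prove (a).

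(b) Let $g=f_jI(|Z_j|\le r_0)$. Erdős [6] showed that a sum of $k$ terms with independent fair signs and magnitudes at least $a_0$ lies in a given interval of length $\ell$ with probability $O((1+\ell/a_0)/\sqrt k)$. Thus

$$E_lI(|Z_j|\le r_0)=O(r_0\sqrt d/t)=O(1/r_0),$$

and the Cauchy–Schwarz inequality gives $(E_lg)^2\le O(1/r_0)E_lg^2$. Every monomial retained by $1-\mathcal H_{\mathcal C}$ misses more than $d$ blocks, so

$$\mathbf E_j\big((1-\mathcal H_{\mathcal C})g\big)^2\le\frac1d\sum_{l=1}^{2d}\mathbf E_j(E_lg)^2=O(1/r_0)\,\mathbf E_jf_j^2.$$

On $f_j-g$ we use that $1-\mathcal H_{\mathcal C}$ is an $L^2$ contraction. Together these give $\mathbf E_j((1-\mathcal H_{\mathcal C})f_j)^2\le e_j$, and (b) follows from (7).

(c) If $B/2\le|\zeta|\le3B$, averaging $e^{\mathrm i\zeta Z_j}$ over at least $d$ blocks produces a product of cosines of size at most $e^{-cB^2t^2}$. Every term of $1-\mathcal H_{\mathcal C}$ contains such an average. By (8), the remaining frequencies have $|\mathfrak m|$-mass $O(e^{t^2/16-B^2t^2/16})$. Hence

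$$|(1-\mathcal H_{\mathcal C})f_j|\le O(1)\,e^{O(t^2)-cB^2t^2},$$

where the constants in the exponent do not depend on $B$ or $R$. For large $B$ this is $o(1)$, and (7) applies. Q.E.D.

## Appendix III. Proof of Lemma 3

Condition on noise magnitudes for which the conclusions of Lemma 1 have overwhelming conditional probability. By Markov's inequality, such magnitudes occur with overwhelming probability. Only the signs remain random, and the functions $e_j$ are now fixed. Averaging Lemma 1(b) over the signs gives $\int e_jd\mu_0=o(1)$. The exceptional signs contribute a negligible amount, since $|f_j|\le K^{o(1)}$.

Let $\eta>0$ be a small constant. For (a), take a profile with $\Delta\le\eta^4$, put $T=\{1,\dots,M\}$, and round the entries of $u$ toward zero to multiples of $\eta/\sqrt K$. This moves $u$ by $O(\eta\sqrt n)$ and leaves $e^{O(M)}$ possible vectors. For (b), take a profile as in Lemma 2(c).

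*Part I. The Procedure:* We construct measures $\mu_1,\dots,\mu_M$. At step $j$, call a pair *saturated* if $\mu_{j-1}(v,w)>e^{(1-\varepsilon)n}\mu_0(v,w)$. Let $I_j$ be the indicator of the unsaturated pairs. Obtain $\psi_j$ by applying Lemma 2 to $\nu=I_j\mu_{j-1}$.

Put $a_j=u_j\psi_j$ if $j$ is accepted, and $a_j=0$ otherwise. Set

$$\mu_j=(1+a_j)\mu_{j-1}.$$

By (2), $|a_j|=o(1)$. A saturated pair never changes its mass again. Define also

$$D_j=\sum_{l\le j}\frac{a_l}{1+a_l},\qquad Y_j=\sum_{\text{accepted }l\le j}u_l^2(\psi_l-\phi_lI_l)^2.$$

The *tests* at step $j$ are the following functions:

- $1$, $v$, $e_1,\dots,e_M$, $D_{j-1}^2+2D_{j-1}$, and $Y_{j-1}$;
- $\phi_i$, $\phi_i^2$, $\phi_if_i$, $(f_i-\phi_i)^2$, $\phi_i^2\phi_{i'}^2$, and $I(\lceil w\cdot x_i\rceil=z)$, for all $i,i'\ne j$ and all integers $|z|\le W$.

There are $O(W^2)$ tests, each bounded by $W^3$. An index $j$ is accepted if it lies in $T$ and none of the following failures occurs.

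- (F1) $|\int\psi_j\tau\,d\mu_{j-1}|>W^{-20}$ for some test $\tau$.
- (F2) $\int I_j(\psi_j-f_j)^2d\mu_{j-1}>\eta^8$.
- (F3) $\int(1-I_j)\phi_j^2d\mu_{j-1}>\eta$.

Each step changes the integral of each of its tests by at most $W^{-20}$. A test in the second list is omitted at no more than two steps. If it is nonnegative, each such step multiplies its integral by $1+o(1)$. Thus all the measures have mass $1+O(W^{-19})$. Together with Lemma 1(c), this shows that the normalization of $\mu_M$ is neutral. It also shows that (3) holds for $i=j$ with $\mu_{j-1}$ in place of $\mu_0$.

Since $\int\phi_jd\mu_0=0$, the normalized measure follows $u$. The gain is zero if $j$ is not accepted. If $j$ is accepted, then (3), the Cauchy–Schwarz inequality, and the absence of (F2) and (F3) give

$$\lambda_j=\int\phi_j\psi_j\,d\mu_{j-1}=1+O(\sqrt\eta).\tag{9}$$

*Part II. Failures (F1) and (F2):* We show that, with overwhelming probability, each of these failures occurs fewer than $\eta|T|$ times, simultaneously for all $\theta$ and $u$.

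Fix $\theta$, $u$, and a set $\mathcal A\subseteq T$. Consider the *forced run* that accepts exactly $\mathcal A$, and is abandoned if the mass ever exceeds 2. Its measures depend only on the samples in $\mathcal A$. The actual run coincides with one of the forced runs.

Suppose (F1) occurs at least $\eta|T|$ times in the actual run. For each failing index $j$, choose a witnessing test. If that test is in the second list, join $j$ to the one or two samples appearing in it. The graph induced on the failing indices has average degree at most 4. It therefore has an independent set $\mathcal I$ of size at least $\eta|T|/5$. This set is disjoint from $\mathcal A$, and each of its members fails a test involving no sample of $\mathcal I$.

Now fix $(\theta,u,\mathcal A,\mathcal I)$, and condition on all samples outside $\mathcal I$. This fixes the measures of the forced run and all tests involving no sample of $\mathcal I$. The failures just described are then independent. By Lemma 2(a) and Chebyshev's inequality, each has probability $W^{-\omega(1)}$. For $|T|=m$, there are $W^{O(m)}$ choices of $(\theta,u,\mathcal A,\mathcal I)$. The total probability is at most

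$$\sum_{m\ge1}W^{O(m)}W^{-\omega(1)\eta m/5}=W^{-\omega(1)}.$$

In case (b), (F2) never occurs, by Lemma 2(c). In case (a), the actual run always has $\int e_jd\mu_{j-1}\le\int e_jd\mu_0+W^{-19}$. Fix a forced run and condition on the samples in $\mathcal A$. Among the indices $j\notin\mathcal A$ that satisfy this inequality, the events (F2) are independent, and each has probability $o(1)$ by Lemma 2(b). A union bound over $\theta$, $u$, $\mathcal A$, and the failing set gives probability $e^{O(M)}(o(1))^{\eta M}\le e^{-M}$.

*Part III. Failure (F3):* This part is deterministic. Let $\mathcal S$ be the set of pairs that are saturated at the end, and put

$$U=\sum_{j\in T}u_j^2\phi_j^2,\qquad Q=\sum_ja_j^2.$$

Saturated pairs keep their mass, so

$$\eta\sum_{j\text{ with (F3)}}u_j^2\le\int_{\mathcal S}U\,d\mu_M\le\|U\|_{L^2(\mu_M)}\,\mu_M(\mathcal S)^{1/2}.\tag{10}$$

We have the identity

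$$\int D_j^2d\mu_j=\int D_{j-1}^2d\mu_{j-1}+\int a_j(D_{j-1}^2+2D_{j-1})\,d\mu_{j-1}+\int\frac{a_j^2}{1+a_j}\,d\mu_{j-1}.$$

The middle term on the right is controlled by a test, and the last term is $O(u_j^2)$. Summing over $j$, and treating $Y_j$ with its own test, we get

$$\int D_M^2d\mu_M\le O(|u|^2)+W^{-19},\qquad\int Y_Md\mu_M\le(\eta^4+\Delta+o(1))^2|u|^2+W^{-19}.\tag{11}$$

Since $\ln(1+a)=a/(1+a)+(\frac12+o(1))a^2$ as $a\to0$, we also have the pointwise bounds

$$\ln\frac{d\mu_M}{d\mu_0}\le D_M+\big(\tfrac12+o(1)\big)Q,\qquad\sqrt Q\le\sqrt U+\sqrt{Y_M}.\tag{12}$$

Finally, the tests $\phi_i^2$ and $\phi_i^2\phi_{i'}^2$, together with Lemma 1(c), give

$$\int U\,d\mu_M=(1+o(1))|u|^2,\qquad\|U\|_{L^2(\mu_M)}\le(1+o(1))|u|^2+o(1)M^{1/4}|T|^{3/4}\|u\|_\infty^2.\tag{13}$$

In case (a), (13) implies $\int(U-|u|^2)^2d\mu_M=o(n^2)$. By this and (11), outside a set of mass at most $11\eta^4$ we have

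$$U\le|u|^2+o(n),\qquad Y_M\le\eta^4n,\qquad|D_M|=o(n).$$

For small $\eta$, (12) shows that such pairs are unsaturated, because $|u|^2\le2(1-2\varepsilon)n$. Hence $\mu_M(\mathcal S)\le11\eta^4$, and (10) gives $\sum_{\text{(F3)}}u_j^2=O(\eta n)$. Combining this with Part II and (9), we obtain

$$\sum_j(1-\lambda_j)^2u_j^2=O\big((1+R^2)\eta n\big).$$

Taking $\eta$ small enough to absorb the initial rounding as well proves (a).

In case (b), fix $\eta\le1/8$ so that the gains in (9) lie in $[1/2,2]$. On $\mathcal S$, either $D_M$ or $Q$ exceeds $n/4$. By (11)–(13),

$$\mu_M(\mathcal S)=O(|u|^2/n)=O(G^2|T|/M),\qquad\|U\|_{L^2(\mu_M)}=O\big(|u|^2(M/|T|)^{1/4}\big).$$

By (10), the fraction of $T$ with (F3) is $O(G(|T|/M)^{1/4}/\eta)=O(c_0/\eta)$. The constants here do not depend on $R$ or $\gamma$. For small $c_0$ this fraction is at most $1/8$, which proves (b). Q.E.D.

## Appendix IV. Proof of Lemma 4

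Most of the units make the margins imitate a diffusion that usually ends above zero. The remaining units remove the errors in successive rounds.

*Part I. The Diffusion and the Thresholds:* Let $\mathsf B$ be standard Brownian motion. For constants $\kappa,\Lambda>0$, put

$$H(z)=\frac1{1+e^{-\Lambda(z-3\kappa)}},\qquad P(z,r)=\mathbf EH(z+\mathsf B_{1-r}),\qquad g=\partial_z\ln P.$$

Every derivative of $H$ is $O(H)$. Thus $g$ has bounded derivatives of all orders, and $0<g\le\Lambda$. Fix $\kappa<1/4$ so small that $-\ln P(0,0)\le(1+\varepsilon)\ln2$ for all large $\Lambda$.

Let $dX=g(X,r)\,dr+d\mathsf B$ with $X(0)=0$. By Girsanov's theorem, the law of $X$ has density $H(X(1))/P(0,0)$ with respect to Wiener measure. Put $q(r)=\frac12\mathbf Eg(X(r),r)^2$. Itô's formula for $\ln P$, and the formula for the density, give

$$\int_0^1q(r)\,dr=\mathbf E\ln\frac{H(X(1))}{P(0,0)}\le(1+\varepsilon)\ln2,\qquad\Pr\big(X(1)<\tfrac52\kappa\big)\le3e^{-\Lambda\kappa/2}.\tag{14}$$

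Also, $\mathbf Eg(X(r),r)=g(0,0)$, which has a positive limit as $\Lambda\to\infty$. Hence the continuous function $q$ satisfies $q_0\le q\le\Lambda^2$, with $q_0>0$ independent of $\Lambda$.

Let $\beta_i=h_i/h$. These numbers lie in a fixed interval $[\beta_-,\beta_+]\subset(0,\infty)$. Put $K_1=\lfloor(1-4\varepsilon)K\rfloor$. For a probability vector $(\alpha_1,\dots,\alpha_{K_1})$, define

$$A_i=\sum_k\alpha_k^{\beta_i},\qquad\pi_{ik}=\frac{\alpha_k^{\beta_i}}{A_i},\qquad r_{ik}=\sum_{l\le k}\pi_{il},\qquad J_k=\operatorname{avg}_i\int_{r_{i,k-1}}^{r_{ik}}q(r)\,dr.$$

The map $\alpha\mapsto(J_k/\int_0^1q)_k$ is continuous and sends each face of the simplex into itself. Such a map is onto, since on the boundary it is homotopic to the identity. Choose $\alpha$ so that all the $J_k$ are equal. Rescale it so that $\max_k\alpha_k=1$, which leaves the $\pi_{ik}$ unchanged.

Comparing $J_k$ with its value at a maximizing index gives $\alpha_k^{\beta_-}\ge q_0/\Lambda^2$. At that index we also have $q_0\operatorname{avg}_iA_i^{-1}\le1/K_1$, so some $A_i$ is at least $q_0K_1$. The power mean inequality then gives

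$$c_1K\le A_i\le K\qquad\text{for all }i,\tag{15}$$

with $c_1>0$ independent of $\Lambda$.

Set $\theta_k=\theta_0+\lceil h^{-1}\ln(1/\alpha_k)\rceil$, so that $p_i(\theta_k)=(1+o(1))p_i\alpha_k^{\beta_i}$. Choose $R\ge\Lambda/\sqrt{c_1}$ large enough, in terms of $\Lambda$, that these thresholds are admissible.

*Part II. The First $K_1$ Units:* Constants in this part may depend on $\Lambda$, but not on $\gamma$. Let $X_{ik}$ be the margin of sample $i$ after $k$ units, divided by $\sqrt{p_iA_i}$. At step $k$, put

$$u_i=y_i\sqrt{\pi_{ik}}\,g(X_{i,k-1},r_{i,k-1}),\qquad\epsilon_k=\big(|u|^2/n-2(1-2\varepsilon)\big)_+.$$

If $\epsilon_k>0$, scale $u$ down so that $|u|^2=2(1-2\varepsilon)n$. This moves $u$ by at most $\epsilon_k\sqrt n$. Draw unit $k$ from the distribution of Lemma 3(a) at $\theta_k$.

The increment $Y_i=X_{ik}-X_{i,k-1}$ equals $(1+o(1))y_i\sqrt{\pi_{ik}}\,\phi_i$, with a deterministic prefactor. Thus $|Y_i|\le K^{-1/2+o(1)}$. Conditionally on the past,

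$$\mathbf EY_i^2=\pi_{ik}+o(1/K),\qquad\operatorname{avg}_i\big|\mathbf EY_i-\pi_{ik}\,g(X_{i,k-1},r_{i,k-1})\big|\le\frac{O(\gamma+\epsilon_k)+o(1)}K.\tag{16}$$

Since $|\phi_i|=\sqrt{p_i(\theta_k)}\,\phi_i^2$ and $p_i=o(1)$, neutrality also gives

$$\mathbf E(\operatorname{avg}_i|Y_i|)^2=o(1/K).\tag{17}$$

Let $F_1,\dots,F_M$ be smooth functions that are uniformly bounded together with their first four derivatives. We claim that, for every $k\le K_1$,

$$\mathbf E\Big|\operatorname{avg}_i\big[F_i(X_{ik})-\mathbf EF_i(X(r_{ik}))\big]\Big|\le O\Big(\gamma+\frac1K\sum_{l\le k}\mathbf E\epsilon_l\Big)+o(1).\tag{18}$$

To prove this, define for $r\le r_{ik}$

$$V_i(z,r)=\frac{\mathbf E\big[F_i(z+\mathsf B_{r_{ik}-r})\,P(z+\mathsf B_{r_{ik}-r},r_{ik})\big]}{P(z,r)}.$$

This is the conditional mean of $F_i(X(r_{ik}))$ given $X(r)=z$. Its first four spatial derivatives are bounded, and it solves $\partial_rV_i+g\,\partial_zV_i+\frac12\partial_z^2V_i=0$. By Taylor's formula, its change at step $l$ is

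$$\partial_zV_i\,(Y_i-\pi_{il}g)+\tfrac12\partial_z^2V_i\,(Y_i^2-\pi_{il})+o(1/K).$$

Average over $i$ and sum over $l\le k$. The conditional means are bounded by (16). The remaining martingale has variance $o(1)$ by (17). This proves (18).

Apply (18) at time $k-1$ with $F_i=K\pi_{ik}\,g(\cdot,r_{i,k-1})^2$. Before scaling, $|u|^2=(M/K)\operatorname{avg}_iF_i(X_{i,k-1})$. By (14) and the equality of the $J_k$, the corresponding value for the diffusion is

$$2\sum_i\pi_{ik}\,q(r_{i,k-1})=(2+o(1))MJ_k\le(2+o(1))\frac{(1-8\varepsilon)(1+\varepsilon)}{1-4\varepsilon}\,n\le2(1-2\varepsilon)n.$$

Hence $\mathbf E\epsilon_k\le O(\gamma+K^{-1}\sum_{l<k}\mathbf E\epsilon_l)+o(1)$. Gronwall's inequality gives $\mathbf E\epsilon_k\le O(\gamma)+o(1)$.

Now apply (18) at time $K_1$ to a smooth cutoff that equals 1 below $2\kappa$ and 0 above $\frac52\kappa$. By (14), the expected fraction of samples with $X_{iK_1}<2\kappa$ is at most

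$$3e^{-\Lambda\kappa/2}+O(\gamma)+o(1).\tag{19}$$

*Part III. The Remaining Errors:* Let $S_i$ be the current margin divided by $\sqrt{Kp_i}$, and put $\kappa_1=\kappa\sqrt{c_1}$. Choose a constant $l_0\ge2$ so that $4l^8\le c_02^{l/4}$ for all $l\ge l_0$, and

$$\sum_{l\ge l_0}l^{-2}\le\min(\kappa_1,\varepsilon),\qquad\sum_{l\ge l_0}2^{l+2}\big(e^{-l^2/32}+e^{3-l^2}\big)\le\frac14.$$

This choice does not involve $\Lambda$, $R$, or $\gamma$. We may therefore choose $\Lambda$, then $R$, and then $\gamma$, so that (19) is at most $2^{-l_0-2}$. By (15), with probability at least $3/4$, at most $2^{-l_0}M$ samples have $S_i<2\kappa_1$ after Part II.

Put $l_1=\lfloor K^{1/40}\rfloor$, $b_{l_0}=2\kappa_1$, and $b_{l+1}=b_l-l^{-2}$. Then $b_l\ge\kappa_1$ for all $l$. We run rounds $l=l_0,\dots,l_1-1$. At the start of round $l$, let $T_l=\{i:S_i<b_l\}$, and define $T_{l_1}$ in the same way at the end.

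Stop with success if $T_l$ is empty, and with failure if $|T_l|>2^{-l}M$. Otherwise, apply Lemma 3(b) at $\theta_0$, with $G=4l^8$ and $u_i=y_iG/\sqrt K$ on $T_l$. Draw $\lceil Kl^{-6}\rceil$ independent units from the resulting distribution. The total number of units is at most $K_1+\varepsilon K+l_1\le(1-2\varepsilon)K$.

In both Parts II and III, every increment of $S_i$ has size at most $K^{-1/3}$, conditional mean at least $-O(W^{-15})$, and conditional second moment at most $2/K$. Each unit thus multiplies $\mathbf Ee^{-S_i}$ by at most $1+3/K$. Consequently, $S_i<-l^2$ at the start of round $l$ with probability at most $e^{3-l^2}$. By Bernstein's inequality, the change in $S_i$ during round $l$ falls more than $l^{-2}/2$ below its conditional mean with probability at most $e^{-l^2/32}$.

Suppose neither event occurs for sample $i$. If $i\notin T_l$, then $i\notin T_{l+1}$. If $i\in T_l$ and $\lambda_i\ge1/2$, the mean change is at least $2l^2-o(1)$, so again $i\notin T_{l+1}$. At most a quarter of $T_l$ has $\lambda_i<1/2$. By Markov's inequality, round $l$ ends with $|T_{l+1}|>2^{-l-1}M$ with probability at most $2^{l+2}(e^{-l^2/32}+e^{3-l^2})$.

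These probabilities sum to at most $1/4$. With probability at least $1/2$, therefore, all but at most $2^{-l_1}M$ samples end with margin at least $\kappa_1\sqrt{Kp_i}\ge K^{1/3}$. Q.E.D.

## Appendix V. Proof of Lemma 5

By Bernstein's inequality and a union bound, the following hold with overwhelming probability. Every entry of $X$ is $O(\ln M)$. Every row has squared norm $O(N_0)$. For every $k\ge\ln^2M$, the squares of the entries of each $k\times k$ submatrix sum to $O(k^2)$.

*Part I. A Fractional Solution:* Put $s=N/K^7$. We claim that, with overwhelming probability,

$$cN_0|\lambda|\le\|X^T\lambda\|_1+\frac{N_0}{\sqrt s}\|\lambda\|_1\qquad\text{for all }\lambda\in\mathbb R^M.\tag{20}$$

It suffices to treat $|\lambda|=1$ and $\|\lambda\|_1\le\sqrt s$. We use Maurey's sampling argument [22]. Such a $\lambda$ is the mean of a random signed coordinate vector of length $\sqrt s$. Averaging $k=\lceil s\sqrt K\rceil$ independent copies shows that some average $\lambda'$ satisfies

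$$|\lambda-\lambda'|^2+|X^T(\lambda-\lambda')|^2/N_0=O(s/k)=o(1).$$

There are at most $\binom{2M+k}{k}=e^{o(N_0)}$ possible averages.

Fix one of them with $|\lambda'|\ge1/2$. The entries of $X^T\lambda'$ are independent. Each is a constant plus a symmetric variable with variance at least $\sigma^2/4$ and bounded kurtosis. By symmetry and the Paley–Zygmund inequality, each exceeds a fixed positive constant in absolute value with probability bounded away from zero. Thus $\|X^T\lambda'\|_1\ge2cN_0$ except with probability $e^{-\Omega(N_0)}$. A union bound, together with $\|X^T(\lambda-\lambda')\|_1=o(N_0)$, proves (20).

The right side of (20) is the support function of $X[-1,1]^{N_0}+(N_0/\sqrt s)[-1,1]^M$. This convex set therefore contains the Euclidean ball of radius $cN_0\ge N/K^7$. Hence some $z\in[-1,1]^{N_0}$ has $\|Xz-u\|_\infty\le\sqrt NK^{-5/2}$.

*Part II. Rounding:* We use the partial coloring theorem of Lovett and Meka [15], with its tolerance sent to zero by compactness. It states the following. Let $z\in[-1,1]^k$, $a_i\in\mathbb R^k$, and $\tau_i\ge0$ satisfy $\sum_ie^{-\tau_i^2/16}\le k/16$. Then some $z'\in[-1,1]^k$ has at least $k/2$ coordinates equal to $\pm1$ and satisfies $|a_i\cdot(z'-z)|\le\tau_i|a_i|$ for all $i$.

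Suppose $k\ge\ln^2M$ coordinates are still fractional, and let the $a_i$ be the rows of $X$ restricted to them. By the submatrix bound, all but at most $k/32$ rows have $|a_i|^2=O(k)$. Take $\tau_i=0$ for the exceptional rows, and $\tau_i=4\sqrt{\ln(32M/k)}$ for the others. The theorem at least halves the number of fractional coordinates, and changes each entry of $Xz$ by $O(\sqrt{k\ln(32M/k)})$.

Repeat until fewer than $\ln^2M$ fractional coordinates remain, and round those arbitrarily. The total rounding error is $O(\sqrt{N_0\ln K}+\ln^3M)$. Together with the error of Part I, this is less than $\sqrt N/K^2$. Q.E.D.
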